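\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Growth in $p$ of the Constant in the\\ $\ell_p$ Matrix Deviation Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheu and Wang proved the matrix deviation inequality for the $\ell_p$-norm, $2<p<\infty$, with constant $C_pK^{p+2}$, where $K$ is the sub-Gaussian norm of the entries. We show that for i.i.d.\ mean-zero, unit variance entries of $\psi_\alpha$-norm at most $K$, where $2\le\alpha\le\infty$ and $K\ge2$, the best constant is of order $K(p\log(pK))^{1/\alpha}$, uniformly over $p\ge3$. It is therefore of order $K\sqrt{p\log(pK)}$ for sub-Gaussian entries. For bounded entries it does not grow with $p$, and the inequality holds for the $\ell_\infty$-norm. We also construct examples showing that this endpoint cannot be reached through sub-Gaussian increments, and that it can fail for entries with dimension-free Gaussian concentration.
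\end{abstract}

\tableofcontents

\section{Introduction}
Let $A$ be an $m\times n$ random matrix and let $T\subseteq\R^n$ be bounded. A matrix deviation inequality controls the process
\[
R_x\equiv\|Ax\|_p-\E\|Ax\|_p
\]
uniformly on $T$ by the Gaussian complexity $\gamma(T)\equiv\E\sup_{x\in T}|\ip gx|$, where $g\sim\mathcal N(0,I_n)$. If the entries are i.i.d.\ standard Gaussian, an argument of Schechtman \cite{Sch}, \cite[Theorem 11.1.5]{V} gives $\E\sup_T|R_x|\le C\gamma(T)$ with a single constant for all $2\le p\le\infty$. For sub-Gaussian entries, the case $p=2$ is due to Liaw et al.\ \cite{LMPV}, and the other finite exponents are due to Sheu and Wang. We recall their result for $p>2$.

\begin{theorem}[{\cite[Theorem 1.2]{SW}}]\label{SW}
Let $2<p<\infty$, and let $A$ have i.i.d.\ mean-zero, unit variance entries with $K=\|A_{1,1}\|_{\psi_2}$. Then
\[
\Bigl\|\sup_{x\in T}|R_x|\Bigr\|_{\psi_2}\le C_pK^{p+2}\gamma(T).
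\]
\end{theorem}

Comparison with the Gaussian case raises two questions: how fast must the constant grow with $p$, and for which entries does the inequality survive at $p=\infty$?

\paragraph{Main Results.}
For $2\le p,\alpha\le\infty$ and $K\ge2$, let $\mathfrak C(p,\alpha,K)$ be the smallest constant such that
\begin{equation}\label{MDI}
\Bigl\|\sup_{x\in T}|R_x|\Bigr\|_{\psi_2}\le\mathfrak C(p,\alpha,K)\,\gamma(T)
\end{equation}
for all $m,n,T$ and all matrices with i.i.d.\ mean-zero, unit variance entries satisfying $\|A_{1,1}\|_{\psi_\alpha}\le K$ (see Definition \ref{orlicz}). Put
\[
\Gamma\equiv K\bigl(p\log(pK)\bigr)^{1/\alpha}.
\]
This is understood as $K$ if $\alpha=\infty$, and as $\infty$ if $\alpha<p=\infty$.

\begin{theorem}\label{main}
Let $2\le\alpha\le\infty$ and $K\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If $2\le p\le\infty$, then $\mathfrak C(p,\alpha,K)\ge c\,\Gamma$, where $c>0$ is absolute.
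\item If $2<p_0\le p\le\infty$, then $\mathfrak C(p,\alpha,K)\le C_{p_0}\Gamma$, where $C_{p_0}$ depends only on $p_0$.
\end{enumerate}
\end{theorem}

Thus, for $p\ge3$, the factor $C_pK^{p+2}$ in Theorem \ref{SW} can be lowered to $CK\sqrt{p\log(pK)}$ and no further. The lower bound holds for any deterministic centering, including the centering $m^{1/p}\|A_1x\|_{L^p}$ also used in \cite{SW}. We prove no upper bound for $p\le2$, and our constant is not uniform as $p_0\downarrow2$.

For bounded entries, and in particular for random signs, part (b) gives one constant for all $3\le p\le\infty$. The endpoint comes from a stronger statement. Write $v^*$ for the nonincreasing rearrangement of $(|v_i|)_{i\le m}$.

\begin{theorem}\label{order}
Let $A$ have i.i.d.\ mean-zero entries with $|A_{i,j}|\le K$. Then, with an absolute constant $C$,
\[
\Bigl\|\sup_{x\in T}\max_{1\le k\le m}\bigl|(Ax)^*_k-\E(Ax)^*_k\bigr|\Bigr\|_{\psi_2}\le CK\gamma(T).
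\]
\end{theorem}

The proofs in \cite{Sch,LMPV,SW} all show that the deviation process has sub-Gaussian increments. That route cannot give a constant independent of $p$.

\begin{theorem}\label{incr}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every sufficiently large $p<\infty$, there are a matrix with i.i.d.\ symmetric, unit variance entries bounded by $8$, and vectors $x\ne y$, such that $\|R_x-R_y\|_{\psi_2}\ge c\sqrt p\,\|x-y\|_2$.
\item Let $p=\infty$. For infinitely many $m$, there are $n$ and $x\ne y$ in $\R^n$ such that the $m\times n$ matrix of i.i.d.\ uniform signs satisfies $\|R_x-R_y\|_{\psi_2}\ge c\sqrt{\log\log m}\,\|x-y\|_2$.
\end{enumerate}
\end{theorem}

The lower bound in Theorem \ref{main} comes from a single vector $x$ for which $\|Ax\|_p$ is poorly concentrated. One might therefore expect that boundedness can be replaced by good concentration. This is false, already on a circle.

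\begin{theorem}\label{conc}
There is a symmetric, unit variance law $\mu$ on $\R$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $N$ and every $1$-Lipschitz $F:\R^N\to\R$, we have $\|F-\E F\|_{\psi_2}\le C$ under $\mu^{\otimes N}$.
\item For infinitely many $m$, the $m\times2$ matrix with i.i.d.\ entries of law $\mu$ satisfies
\[
\E\sup_{x\in S^1}\bigl|\|Ax\|_\infty-\E\|Ax\|_\infty\bigr|\ge c\sqrt{\log\log m}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $p=\alpha=2$, Jeong et al.\ \cite{JLPY} found the optimal constant $K\sqrt{\log K}$, which agrees with $\Gamma$. Our example for Theorem \ref{main}(a) extends their sparse example; rare large entries also underlie the lower bounds for convex concentration in \cite{HT}. For fixed $p\ge2$, Al-Ghattas, Chen and Sanz-Alonso \cite{ACS} obtained sharp bounds for empirical $p$th moments, and Abdalla and Vershynin \cite{AV} rederived them from an $\ell_p$ deviation inequality. The constants in these two papers depend on $p$. Bartl and Mendelson \cite{BM} control the rearranged vectors $Ax$ uniformly on $T$, for much more general rows, but in the normalized $\ell_1$-norm. Theorem \ref{order} controls every coordinate, including the largest.
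\end{remark}

\paragraph{Heuristics.}
If the entries are of order one, then $\|Ax\|_p$ is roughly $m^{1/p}$, so a single entry of size $L\gg m^{1/p}$ changes it by about $L$. A $\psi_\alpha$ variable may equal $L\approx K(\log m)^{1/\alpha}$ with probability $1/m$. Balancing the two conditions gives $L\approx\Gamma$.

For the upper bound, we first compare each row with the Chernoff quantiles of $\ip{A_1}x$, simultaneously for all $x\in T$. These quantiles are familiar from random polytopes \cite{DFM}, and the uniformity comes from a mean-field inequality in the form given by Augeri \cite{Aug}. This proves Theorem \ref{order}, which we use for the few largest coordinates of $Ax$. The other coordinates are handled by chaining. That step loses a factor $\sqrt{\log m}$, but the $\ell_p$-norm gives these coordinates too little weight for the loss to matter.

\section{Orlicz Norms and Standard Tools}
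\begin{definition}\label{orlicz}
For $2\le\alpha<\infty$, let $\|X\|_{\psi_\alpha}\equiv\inf\{t>0:\E\exp(|X|^\alpha/t^\alpha)\le2\}$. We set $\|X\|_{\psi_\infty}\equiv\|X\|_{L^\infty}$.
\end{definition}

The letters $C,c$ denote positive constants, absolute unless stated otherwise, and $A_i$ is the $i$th row of $A$. By continuity, it is enough to prove upper bounds for finite $T$. We use the basic properties of $\psi_2$ from \cite[Chapter 2]{V}, in particular that $\|\sum_jz_j\xi_j\|_{\psi_2}\le C\|z\|_2\max_j\|\xi_j\|_{\psi_2}$ for independent mean-zero $\xi_j$. We also use the bound $\sup_{x\in T}\|x\|_2\le\sqrt{\pi/2}\,\gamma(T)$ and two elementary facts:
\begin{enumerate}[label=(F\arabic*)]
\item If $\PP(Z\le z)\ge\theta$ and $\PP(Z\ge z+b)\ge\theta$ for some $b>0$, then $\|Z-t\|_{\psi_2}\ge\E|Z-t|\ge\theta b$ for every $t\in\R$.
\item If $\|Y_k\|_{\psi_2}\le b_k$ for $k\ge1$, then with probability at least $0.99$ we have $|Y_k|\le Cb_k\sqrt{\log(ek)}$ for all $k$.
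\end{enumerate}
The next statement follows from generic chaining and Talagrand's majorizing measure theorem; see \cite[Sections 8.5--8.6]{V} and \cite[Proposition 3.1]{SW}.

\begin{proposition}\label{chain}
If $Z_0=0$ and $\|Z_x-Z_y\|_{\psi_2}\le b\|x-y\|_2$ for all $x,y\in T\cup\{0\}$, then $\|\sup_T|Z_x|\|_{\psi_2}\le Cb\,\gamma(T)$.
\end{proposition}

\begin{lemma}\label{kappa}
Let $2\le\alpha\le\infty$ and $K\ge2$. If $\E\xi^2=1$ and $\|\xi\|_{\psi_\alpha}\le K$, then
\[
\|\xi\|_{\psi_2}\le\kappa\equiv\frac{2K(2\log K)^{1/\alpha}}{\sqrt{\log K}},\qquad\text{and}\qquad 1\le\kappa\le3K.
\]
\end{lemma}
\begin{proof}
Let $b=K(2\log K)^{1/\alpha}\ge K$. On $\{|\xi|\le b\}$ we have $e^{\xi^2/\kappa^2}-1\le K^{1/4}\xi^2/\kappa^2$, and the right side has mean at most $1/4$. The event $\{|\xi|>b\}$ is null if $\alpha=\infty$. Otherwise, on this event,
\[
\xi^2/\kappa^2\le\tfrac14(\log K)(|\xi|/b)^\alpha=\tfrac18(|\xi|/K)^\alpha.
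\]
By Jensen's inequality, $\E e^{\xi^2/\kappa^2}\le\frac14+2^{1/8}<2$. The bounds on $\kappa$ are immediate.
\end{proof}

\begin{lemma}\label{rare}
If $Y\in\R^m$ has i.i.d.\ coordinates with $\|Y_1\|_{\psi_2}\le b$ and $\|Y_1\|_{L^2}\le b/m$, then $\bigl\|\|Y\|_2\bigr\|_{\psi_2}\le2b$.
\end{lemma}
\begin{proof}
Take $b=1$. By Cauchy--Schwarz and $t\le e^{t/2}$,
\[
\E e^{Y_1^2/4}-1\le\tfrac14\E\bigl[Y_1^2e^{Y_1^2/4}\bigr]\le\tfrac1{4m}\bigl(\E e^{Y_1^2}\bigr)^{1/2}\le\tfrac1{2m}.
\]
Hence $\E e^{\|Y\|_2^2/4}\le e^{1/2}<2$.
\end{proof}

The last lemma allows us to work with constant probability and any convenient centering.

\begin{lemma}\label{amplify}
Fix $m$, the law of the i.i.d.\ entries, and finitely many continuous functions $F_k$ on $\R^m$. Let $c_k(x)$ be numbers that depend on $x$ only through the law of $\ip{A_1}x$. Suppose that, for all $n$ and all finite $T\subseteq\R^n$,
\[
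Z_T\equiv\max_k\sup_{x\in T}|F_k(Ax)-c_k(x)|\le B\gamma(T)
\]
with probability at least $1/2$. Then $\|\max_k\sup_T|F_k(Ax)-\E F_k(Ax)|\|_{\psi_2}\le CB\gamma(T)$.
\end{lemma}
\begin{proof}
Let $T'\subseteq\R^{nN}$ be the union of $N$ copies of $T$ placed on disjoint blocks of coordinates. Gaussian concentration gives $\gamma(T')\le C\gamma(T)\sqrt{\log(eN)}$. Since $Z_{T'}$ is the maximum of $N$ independent copies of $Z_T$, the hypothesis for $T'$ implies
\[
\PP\bigl(Z_T>CB\gamma(T)\sqrt{\log(eN)}\bigr)\le1/N\qquad\forall N\ge1.
\]
Thus $\|Z_T\|_{\psi_2}\le CB\gamma(T)$. Finally, $|\E F_k(Ax)-c_k(x)|\le\E Z_T$ for $x\in T$.
\end{proof}

\section{Proofs}
\subsection{Proof of Theorem \ref{main}(a)}
We take $n=1$ and $T=\{1\}$, so that $A$ is a column and $\gamma(T)\le1$. Assume first that $p<\infty$. If $\Gamma<256$, take $m=1$ and an entry equal to $0$ with probability $1/2$ and to $\pm\sqrt2$ with probability $1/4$ each. Its $\psi_\alpha$-norm is at most $2$, and $|R_1|=1/\sqrt2$.

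Now let $\Gamma\ge256$, and set
\[
L=\lfloor\Gamma/8\rfloor\ge\Gamma/16\ge\sqrt\Gamma,\qquad r=\max\{2,\lfloor p/2\rfloor\}\ge p/3,\qquad m=L^r.
\]
Let $\xi$ be symmetric, with $|\xi|=L$ with probability $1/m$ and $|\xi|=a$ otherwise, where $a^2=(m-L^2)/(m-1)\le1$. Then $\E\xi^2=1$. If $\alpha=\infty$, then $|\xi|\le K$. If $\alpha<\infty$, then $\Gamma\ge(pK)^{1/\alpha}$ and $8^\alpha\ge12\alpha$, so
\[
(L/K)^\alpha\le8^{-\alpha}p\log(pK)\le\frac{p\log(pK)}{12\alpha}\le\frac12\log m.
\]
Hence $\E\exp(|\xi|^\alpha/K^\alpha)\le e^{1/4}+m^{-1/2}<2$, that is, $\|\xi\|_{\psi_\alpha}\le K$.

With probability at least $1/2$, some entry has modulus $L$, and then $\|A\|_p\ge L$. With probability at least $1/4$, no entry does, and then $\|A\|_p=am^{1/p}$. This number is $0$ if $r=2$, and is at most $\sqrt L\le L/2$ if $r>2$. By (F1), $\mathfrak C\ge L/8\ge\Gamma/128$.

The same examples give the same bounds for $\|A\|_\infty$. Taking the supremum over finite $p$ settles the case $p=\infty$. \qed

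\subsection{Proof of Theorem \ref{order}}
By homogeneity we may take $K=1$. Let $X$ be a row of $A$, and define
\[
\Lambda(z)\equiv\log\E e^{\ip Xz},\qquad q_u(x)\equiv\inf_{s>0}s\bigl(u+\Lambda(x/s)\bigr)\quad\forall u>0.
\]
The function $\Lambda$ is convex, and $0\le\Lambda(z)\le\|z\|_2^2/2$ by Jensen's inequality and Hoeffding's lemma. It follows that $q_u$ is positively homogeneous and subadditive, and that for $h\ge0$,
\begin{equation}\label{q}
0\le q_u(x)\le\sqrt{2u}\,\|x\|_2,\qquad q_{u+h}(x)\le\Bigl(1+\frac hu\Bigr)q_u(x)\le q_u(x)+h\sqrt{\frac2u}\,\|x\|_2.
\end{equation}
We will show that $(Ax)^*_k$ is uniformly close to
\[
c_k(x)\equiv\max\{q_{u_k}(x),q_{u_k}(-x)\},\qquad u_k\equiv\log(em/k).
\]

\subsubsection{Estimates for one row}
For random signs, the following lemma is \cite[Proposition 2.4]{Aug}. We give a proof for bounded entries by the chain rule for entropy, in the spirit of \cite{Aus}.

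\begin{lemma}\label{meanfield}
For every finite $V\subseteq\R^n$,
\[
\log\E\exp\max_{z\in V}\bigl(\ip Xz-\Lambda(z)\bigr)\le3\gamma(V).
\]
\end{lemma}
\begin{proof}
Denote the maximum by $F$, and let $\mathbb Q$ have density $e^F/\E e^F$ with respect to the law of $X$. Consider the conditional law of $X_j$ given $X_1,\dots,X_{j-1}$ under $\mathbb Q$. Let $a_j$ be its mean, and let $\mathcal H_j$ be its relative entropy with respect to the law of $A_{1,1}$. The chain rule gives $\log\E e^F=\E_{\mathbb Q}[F-\sum_j\mathcal H_j]$.

By the variational formula for entropy, $a_jt-\log\E e^{tA_{1,1}}\le\mathcal H_j$ for all $t$. Hence $\ip az-\Lambda(z)\le\sum_j\mathcal H_j$ for all $z$ simultaneously, and so
\[
\log\E e^F\le\E_{\mathbb Q}\max_{z\in V}\ip{X-a}z.
\]
The variables $X_j-a_j$ are martingale differences with values in $[-2,2]$. By convexity, replacing them one at a time, starting from the last, by twice an independent sign $\varepsilon_j$ can only increase the right side. Finally, $2\E\max_V\ip\varepsilon z\le\sqrt{2\pi}\,\gamma(V)$.
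\end{proof}

\begin{lemma}\label{upper}
Let $T$ be a finite subset of the Euclidean unit ball with $\gamma(T)\le1$, and let $u\ge1$. Then
\[
\PP\bigl(\exists x\in T:\ \ip Xx>q_u(x)+C\bigr)\le e^{-u}.
\]
\end{lemma}
\begin{proof}
Let $J=\lceil\sqrt{2u}\rceil$ and $s_j=j/u$ for $1\le j\le J$. Apply Lemma \ref{meanfield} and Markov's inequality to each set $T/s_j$. With probability at least $1-e^{-u}$,
\[
\ip Xx\le s_j\bigl(u+\Lambda(x/s_j)\bigr)+3+s_j\log J\qquad\forall x\in T,\ j\le J.
\]
Here $s_j\log J\le C$. By \eqref{q}, the infimum defining $q_u(x)$ may be restricted to $s\le\sqrt{2/u}\le s_J$. Since $s\mapsto s\Lambda(x/s)$ is nonincreasing, rounding such an $s$ up to the next $s_j$ increases $s(u+\Lambda(x/s))$ by at most $1$.
\end{proof}

\begin{lemma}\label{lower}
If $\|x\|_2\le1$ and $u\ge1$, then $\PP(\ip Xx\ge q_u(x)-5)\ge e^{-u}$.
\end{lemma}
\begin{proof}
Put $S=\ip Xx$ and $\psi(\theta)=\Lambda(\theta x)$. Under the measure with density $e^{\theta S-\psi(\theta)}$, the coordinates of $X$ are still independent and bounded by $1$. So $S$ has mean $\psi'(\theta)$ and variance $\psi''(\theta)\le1$, and $|S-\psi'(\theta)|\le2$ with probability at least $3/4$. Returning to the original measure, for $\theta\ge0$ we get
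\[
\PP\bigl(S\ge\psi'(\theta)-2\bigr)\ge e^{-\phi(\theta)},\qquad\phi(\theta)\equiv\theta\psi'(\theta)-\psi(\theta)+2\theta+\log\tfrac43.
\]
Since $0\le\theta\psi'(\theta)-\psi(\theta)\le\theta^2/2$, we have $\phi(0.3)<1$ and $\phi(\theta)\to\infty$. Choose $\theta>0.3$ with $\phi(\theta)=u$. Then $q_u(x)\le(u+\psi(\theta))/\theta\le\psi'(\theta)+3$.
\end{proof}

\subsubsection{From one row to the order statistics}
Replacing $T$ by $T\cup(-T)$ and rescaling, we assume that $T=-T$ and $\gamma(T)=\sqrt{2/\pi}$. Then $T$ lies in the unit ball. By Lemma \ref{amplify}, it suffices to show that, with probability at least $1/2$,
\begin{equation}\label{goal}
|(Ax)^*_k-c_k(x)|\le C\qquad\forall x\in T,\ k\le m.
\end{equation}
Fix $k$ and write $u=u_k$. Since $\binom mk\le e^{ku}$, we have the following counting bound. If a property of a row has probability at most $e^{-u-4}$, then with probability at least $1-e^{-4k}$ fewer than $k$ rows have it.

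\paragraph{Step 1: the upper estimate.}
Apply Lemma \ref{upper} at level $u+4$, the counting bound, and \eqref{q}. With probability at least $1-e^{-4k}$, all but at most $k-1$ rows satisfy $\ip{A_i}x\le q_u(x)+C$ for every $x\in T$. Since $T=-T$, this gives $(Ax)^*_k\le c_k(x)+C$.

\paragraph{Step 2: the lower estimate.}
By Sudakov's inequality, $T$ has a $u^{-1/2}$-net $\mathcal N\subseteq T$ with $\log|\mathcal N|\le C_1u$. Set $C_2=8e(C_1+4)$ and $h=\log(C_2u)$. If $u$ is below a suitable absolute constant, then $c_k(x)\le C$ and there is nothing to prove. We may therefore assume that $u\ge2$ and $h\le u/2$.

For $y\in\mathcal N$, count the rows with $\ip{A_i}y\ge q_{u-h}(y)-5$. By Lemma \ref{lower}, this count is binomial with mean at least $me^{h-u}=8(C_1+4)uk$. By Chernoff's inequality and a union bound, all these counts are at least $2k$, except with probability $e^{C_1u-(C_1+4)uk}\le e^{-4k}$.

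Let $y(x)\in\mathcal N$ be a point nearest to $x$. Apply Lemma \ref{upper} at level $u+4$ to the set $\{(y(x)-x)/2:x\in T\}$. Except with probability $e^{-4k}$, all but at most $k-1$ rows satisfy
\[
\ip{A_i}{y(x)-x}\le\sqrt{2(u+4)/u}+C\le C\qquad\forall x\in T.
\]
On both events, every $x\in T$ has at least $k$ rows with
\[
\ip{A_i}x\ge q_{u-h}(y(x))-C\ge q_u(x)-\sqrt2-\frac{2h}{\sqrt u}-C\ge q_u(x)-C,
\]
by \eqref{q} and subadditivity. Applying this to $x$ and $-x$ gives $(Ax)^*_k\ge c_k(x)-C$.

The total failure probability is at most $3\sum_{k\ge1}e^{-4k}<1/2$, which proves \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{main}(b)}
The case $p=\alpha=\infty$ is contained in Theorem \ref{order}, so we assume $p<\infty$. In this subsection, constants may depend on $p_0$. Fix $\sigma\in(1/p_0,1/2)$, take $\kappa$ from Lemma \ref{kappa}, and put
\[
\lambda\equiv\kappa\sqrt{\log(em)},\qquad S_k(v)\equiv v_1^*+\dots+v_k^*.
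\]
We need one probabilistic and one deterministic estimate for the norms $S_k$. The first combines truncation with a moment inequality from \cite{BBLM}, as is done for the Wasserstein distance in \cite{BM}. The inequality \cite[Theorem 2]{BBLM} is as follows. Let $Z$ be a function of independent variables $W=(W_i)$, and let $Z_i'$ be its value after $W_i$ is resampled. Then
\begin{equation}\label{ES}
\|Z-\E Z\|_{L^q}\le C\sqrt q\,\|\sqrt V\|_{L^q}\quad\forall q\ge2,\qquad V\equiv\sum_i\E[(Z-Z_i')^2\mid W].
\end{equation}

\begin{lemma}\label{kyfan}
For $1\le k\le m$, we have $\|\sup_T|S_k(Ax)-\E S_k(Ax)|\|_{\psi_2}\le C\lambda\sqrt k\,\gamma(T)$.
\end{lemma}
\begin{proof}
By Proposition \ref{chain}, it suffices to show that the centered variable $S_k(Ax)-S_k(Ay)-\E[S_k(Ax)-S_k(Ay)]$ has $\psi_2$-norm at most $C\lambda\sqrt k\,\epsilon$, where $\epsilon=\|x-y\|_2$.

Write $A(y-x)=\Delta'+\Delta''$, where $\Delta'$ is obtained by clipping each coordinate to $[-h,h]$, with $h=C\lambda\epsilon$. If this $C$ is large, then $\PP(\Delta_1''\ne0)\le m^{-4}$. So $\|\Delta_1''\|_{L^2}\le C\kappa\epsilon/m$ by Cauchy--Schwarz, and Lemma \ref{rare} gives $\bigl\|\|\Delta''\|_2\bigr\|_{\psi_2}\le C\kappa\epsilon$. Since $S_k(\cdot)\le\sqrt k\|\cdot\|_2$, it remains to treat
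\[
Z=S_k(a)-S_k(b),\qquad a_i=|(Ax)_i|,\quad b_i=|(Ax)_i+\Delta_i'|.
\]
The pairs $(a_i,b_i)$ are i.i.d.\ and satisfy $|a_i-b_i|\le h$. If $k=m$, Hoeffding's inequality finishes the proof, so let $k<m$.

Let $\tau_i(a)$ be the $k$th largest of $(a_j)_{j\ne i}$. Then $S_k(a)-(a_i-\tau_i(a))_+$ does not depend on $a_i$. Hence $Z-Z_i'=D_i-D_i'$, where
\[
D_i=(a_i-\tau_i(a))_+-(b_i-\tau_i(b))_+
\]
and $D_i'$ is the same expression with $(a_i,b_i)$ resampled. Since $|\tau_i(a)-\tau_i(b)|\le h$, we have $|D_i|,|D_i'|\le2h$. At most $2k$ of the $D_i$ are nonzero. Also, $\tau_i(a)\ge a^*_{k+1}$ and $\tau_i(b)\ge b^*_{k+1}$. Writing $G_a(t)=\PP(a_1>t)$ and $G_b(t)=\PP(b_1>t)$, we obtain
\[
V\le16kh^2+8h^2\bigl(mG_a(a^*_{k+1})+mG_b(b^*_{k+1})\bigr).
\]
By the quantile transform, $G_a(a^*_{k+1})$ is stochastically dominated by the $(k+1)$st smallest of $m$ independent uniform variables on $[0,1]$. Chernoff's inequality then gives $\PP(mG_a(a^*_{k+1})>t)\le e^{-t/8}$ for $t\ge2k$, and the same holds for $b$. Thus $\|\sqrt V\|_{L^q}\le Ch\sqrt{k+q}$.

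For $2\le q\le k$, \eqref{ES} yields $\|Z-\E Z\|_{L^q}\le Ch\sqrt{kq}$. For $q>k$, the same bound follows from $|Z|\le kh$. Hence $\|Z-\E Z\|_{\psi_2}\le Ch\sqrt k$.
\end{proof}

\begin{lemma}\label{abel}
Let $v,\bar v,d\in\R^m$ be nonnegative and nonincreasing, and suppose that $|S_k(v)-S_k(\bar v)|\le S_k(d)$ for all $k$. Put $w(v)=((v_j/\|v\|_p)^{p-1})_j$, with $w(0)=0$. Then
\[
\bigl|\|v\|_p-\|\bar v\|_p\bigr|\le\max\{\ip{w(v)}d,\ip{w(\bar v)}d\}\le\|d\|_p.
\]
Moreover, if $d_j=\min\{B,Dj^{-\sigma}\}$ with $B,D>0$, then
\[
S_k(d)\ge\min\{Bk,Dk^{1-\sigma}\},\qquad\|d\|_p\le CB(D/B)^{1/(\sigma p)}.
\]
\end{lemma}
\begin{proof}
The vector $w=w(v)$ is nonincreasing, and $\|w\|_{p'}\le1$, where $p'$ is the conjugate exponent. With $w_{m+1}=0$, summation by parts gives
\[
\|v\|_p-\|\bar v\|_p\le\ip w{v-\bar v}=\sum_k(w_k-w_{k+1})\bigl(S_k(v)-S_k(\bar v)\bigr)\le\ip wd.
\]
Exchanging $v$ and $\bar v$ proves the first claim. For the second, use $S_k(d)\ge kd_k$ and
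\[
\|d\|_p^p\le\int_0^\infty\min\{B,Dt^{-\sigma}\}^p\,dt=\frac{\sigma p}{\sigma p-1}B^p(D/B)^{1/\sigma}.\qedhere
\]
\end{proof}

Now normalize $\gamma(T)=1$. For $x\in T$, write
\[
v=(Ax)^*,\qquad\bar v=\E v,\qquad\delta_k(x)=|S_k(v)-S_k(\bar v)|.
\]
By Lemma \ref{amplify}, it suffices to prove that, with probability at least $1/2$,
\begin{equation}\label{goal2}
\bigl|\|v\|_p-\|\bar v\|_p\bigr|\le C\Gamma\qquad\forall x\in T.
\end{equation}
Lemma \ref{kyfan} and (F2) show that, with probability at least $0.99$,
\begin{equation}\label{crude}
\delta_k(x)\le C\lambda k^{1-\sigma}\qquad\forall x\in T,\ k\le m.
\end{equation}
We work on this event. Let $M=C_*p\log(pK)$, where $C_*\ge e$ will be fixed in Case 2.

\subsubsection{Case 1: $\log(em)\le M$}
Let $L=K(4M)^{1/\alpha}\le C\Gamma$, so that $\PP(|A_{1,1}|>L)\le m^{-4}$. Write $A=A'+A''$, where $A'_{i,j}$ is $A_{i,j}\mathbf 1_{\{|A_{i,j}|\le L\}}$ minus its mean. The entries of $A''$ are centered, have $\psi_2$-norm at most $C\kappa$, and have $L^2$-norm at most $C\kappa/m$. Lemma \ref{rare} gives $\bigl\|\|A''z\|_2\bigr\|_{\psi_2}\le C\kappa\|z\|_2$ for every $z$. By the triangle inequality and Proposition \ref{chain},
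\[
\Bigl\|\sup_{x\in T}\|A''x\|_2\Bigr\|_{\psi_2}\le C\kappa\le CL.
\]
The entries of $A'$ are bounded by $2L$, and order statistics are $1$-Lipschitz in the $\ell_\infty$-norm. So Theorem \ref{order} for $A'$ shows that, with probability at least $0.99$, we have $\|v-\bar v\|_\infty\le CL$ for all $x\in T$.

Together with \eqref{crude}, this gives $\delta_k(x)\le C\min\{Lk,\lambda k^{1-\sigma}\}$. By Lemma \ref{abel},
\[
\bigl|\|v\|_p-\|\bar v\|_p\bigr|\le CL(\lambda/L)^{1/(\sigma p)}.
\]
The formula for $\kappa$ and the bound $\log(pK)\le p\log K$ give
\[
\lambda/L\le2(M/\log K)^{1/2-1/\alpha}\le Cp.
\]
Since $(Cp)^{1/(\sigma p)}\le C$, this proves \eqref{goal2}.

\subsubsection{Case 2: $\log(em)>M$}
No constant in this case depends on $C_*$. Put
\[
\eta\equiv m^{-1/(2p)},\qquad H\equiv K\log(em)\ge2,
\]
and note that $\kappa\le\lambda\le3H$. With $t=\log(em)/p\ge C_*\log(pK)$, we have $\log(1/\eta)\ge t/4$ and $\log H=\log(pK)+\log t\le t(1+\log C_*)/C_*$. Therefore
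\begin{equation}\label{eta}
\eta\le H^{-r},\qquad r=\frac{C_*}{4+4\log C_*},
\end{equation}
and we may make $r$ as large as needed by the choice of $C_*$.

\paragraph{Step 1: short vectors.}
Let $T_0=\{x\in T:\|x\|_2\le\eta\}$, and let $Y_k$ be the set of vectors in $\{0,\pm1\}^m$ with $k$ nonzero coordinates. Then $S_k(Ax)=\max_{y\in Y_k}\ip{Ax}y$ and $\gamma(Y_k)\le Ck\sqrt{\log(em)}$. On $(T_0\times Y_k)\cup\{(0,0)\}$,
\[
\|\ip{Ax}y-\ip{Ax'}{y'}\|_{\psi_2}\le C\kappa\bigl(\sqrt k\,\|x-x'\|_2+\eta\|y-y'\|_2\bigr).
\]
As in the proof of Chevet's inequality, apply Proposition \ref{chain} to the points $(\sqrt k\,x,\eta y)$. This gives $\|\sup_{T_0}S_k(Ax)\|_{\psi_2}\le C(\kappa\sqrt k+\eta\lambda k)$. By (F2), with probability at least $0.99$, both $S_k(v)$ and $S_k(\bar v)$ are at most $C(\kappa k^{1-\sigma}+\eta Hk)$ for all $k$ and all $x\in T_0$. Combining this with \eqref{crude},
\[
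\delta_k(x)\le C\kappa k^{1-\sigma}+C\min\{\eta Hk,Hk^{1-\sigma}\}.
\]
Apply Lemma \ref{abel} with $d_j=C\kappa j^{-\sigma}+C\min\{\eta H,Hj^{-\sigma}\}$. By \eqref{eta},
\[
\bigl|\|v\|_p-\|\bar v\|_p\bigr|\le C\kappa+CH\eta^{1-1/(\sigma p_0)}\le C\kappa\qquad\forall x\in T_0.
\]

\paragraph{Step 2: long vectors.}
Let $x\in T\setminus T_0$ and $S=\ip{A_1}x$. H\"older's inequality gives $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge c\eta/\kappa^2$. Hence
\[
\|\bar v\|_p\ge m^{1/p-1}\|\bar v\|_1=m^{1/p}\E|S|\ge\frac c{\eta H^2}.
\]
Let $d_j=CHj^{-\sigma}$. By \eqref{crude}, Lemma \ref{abel} and \eqref{eta}, we have $\|v\|_p\ge\|\bar v\|_p-CH\ge\frac12\|\bar v\|_p$. Also $\|\bar v\|_\infty\le C\lambda\le CH$, and so $\|v\|_\infty\le CH$ by \eqref{crude} with $k=1$. Thus both $w=w(v)$ and $w=w(\bar v)$ satisfy
\[
\|w\|_\infty\le(CH^3\eta)^{p-1}\le CH^3\eta,\qquad\|w\|_{p_0'}\le\|w\|_{p'}=1.
\]
Fix $s\in(1/\sigma,p_0)$. Then $\|d\|_s\le CH$ and $\theta\equiv1-p_0'/s'>0$. By H\"older's inequality and \eqref{eta},
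\[
\ip wd\le\|w\|_{s'}\|d\|_s\le\|w\|_\infty^\theta\|d\|_s\le CH(H^3\eta)^\theta\le C.
\]
Lemma \ref{abel} now gives $|\|v\|_p-\|\bar v\|_p|\le C$.

Since $1\le\kappa\le3K\le3\Gamma$, the two steps prove \eqref{goal2}. \qed

\subsection{Proof of Theorem \ref{incr}}
In both parts, let $Z=\|Ay\|_p-\|Ax\|_p$. By (F1), it suffices to find two events of probability bounded below on which the values of $Z$ are separated by a constant.

\paragraph{Part (a).}
Let $p\to\infty$, $k=\lfloor p/4\rfloor$ and $m=4^k$, so that $m^{1/p}\le\sqrt2$. The entries are symmetric, with modulus $8$ with probability $1/m$ and modulus $a$ otherwise, where $a^2=(m-64)/(m-1)\to1$. Call an entry of modulus $8$ a spike. Take
\[
x=e_1,\qquad y=e_1+\tfrac1k(e_2+\dots+e_{k+1}),\qquad\|x-y\|_2=k^{-1/2}.
\]
With probability $1-o(1)$, some row has all its $k+1$ entries equal to $a$, and no row contains two spikes. The first column has no spike with probability $e^{-1}+o(1)$, and exactly one spike with probability $e^{-1}+o(1)$.

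If it has no spike, then $\|Ax\|_p\le\sqrt2a$ and $\|Ay\|_p\ge2a$, so $Z\ge1/2$.

Suppose it has exactly one, in row $i$. Then $\|Ax\|_p\ge8$. The variable $\ip{A_i}{y-x}$ is independent of the first column and has variance $1/k$, so $|\ip{A_i}y|\le8.1$ with conditional probability $1-o(1)$. All other coordinates of $Ay$ have modulus at most $2+8/k\le3$. Hence $\|Ay\|_p\le(8.1^p+m3^p)^{1/p}\le8.1\cdot2^{1/p}$, and $Z\le1/4$.

Therefore $\|R_x-R_y\|_{\psi_2}\ge c\ge c'\sqrt p\,\|x-y\|_2$.

\paragraph{Part (b).}
Let $k\to\infty$, $m=2^{k-1}$ and $d=\lfloor\frac12\log_2k\rfloor$. Take
\[
x=e_1+\dots+e_k,\qquad y=x+\tfrac1d(e_{k+1}+\dots+e_{k+d}),\qquad\|x-y\|_2=d^{-1/2}.
\]
A row satisfies $|\ip{A_i}x|=k$ with probability $1/m$; call such a row extreme. Every other row has $|\ip{A_i}x|\le k-2$ and $|\ip{A_i}y|\le k-1$. Both equalities hold with probability $k2^{-d}/m\ge\sqrt k/m$, so some row attains both with probability $1-o(1)$.

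With probability $e^{-1}+o(1)$ there is thus no extreme row and $Z=1$. With probability $e^{-1}+o(1)$ there is exactly one extreme row, and then $Z\le0$ with conditional probability at least $1/2$. Since $d$ is of order $\log\log m$, the claim follows. \qed

\subsection{Proof of Theorem \ref{conc}}
We realize $\mu$ as an image of the law $\nu$ with density $\frac12e^{-|t|}$, following Talagrand's derivation of Gaussian concentration \cite{Tal}. The transport map will be close to $\sqrt t$, with many short ramps inserted.

\paragraph{Step 1: the construction.}
Let $m$ run through a rapidly increasing sequence of large integers. For each such $m$, put
\[
\rho=\sqrt{\log m},\quad J=\lfloor\rho^{1/4}\rfloor,\quad s=\tfrac12\sqrt{\log J}\ge1,\quad t_j=\rho^2\Bigl(\frac12+\frac j{10J}\Bigr)\quad(|j|\le J).
\]
Then $t_j+t_{-j}=\rho^2$, and the points $t_j$ are at least $\rho^{7/4}/10$ apart. The intervals $I_j=[(\sqrt{t_j}-s)^2,(\sqrt{t_j}+s)^2]$ have length at most $4s\rho$, so they are disjoint. We choose the sequence so that the intervals attached to other values of $m$ avoid $[0.3\rho^2,2\rho^2]$. Define
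\[
U(t)=\sqrt{t_j}+\max\bigl\{-s,\min\{s,(t-t_j)/s\}\bigr\}\qquad\forall t\in I_j.
\]
For all remaining $t\ge0$, put $U(t)=\min\{t,\sqrt t\}$, and extend $U$ to an odd function. Let $\mu$ be the image of $\nu$ under $U$. Its variance is finite and positive, and rescaling to unit variance changes only the constants.

\paragraph{Step 2: concentration.}
The function $U$ is continuous and $1$-Lipschitz. Inside $I_j$, its increment over a length $h$ is at most $\min\{h/s,2s\}\le\sqrt{2h}$, and it equals $\sqrt t$ at the endpoints of $I_j$. It follows that $|U(t)-U(t')|\le C|t-t'|^{1/2}$ on $\R$. With $U$ acting coordinatewise, we get
\[
\|U(a+y+z)-U(a)\|_2\le\|y\|_2+C\|z\|_1^{1/2}\qquad\forall a,y,z\in\R^N.
\]
Talagrand's inequality \cite{Tal} states that if $\nu^{\otimes N}(B)\ge1/2$, then
\[
\nu^{\otimes N}\bigl(B+C\sqrt t\,B_2^N+CtB_1^N\bigr)\ge1-2e^{-t}\qquad\forall t>0.
\]
Hence the Euclidean $C\sqrt t$-neighborhood of any set of $\mu^{\otimes N}$-measure at least $1/2$ has measure at least $1-2e^{-t}$. This proves (a).

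\paragraph{Step 3: the means.}
Let $x_j=(\sqrt{t_j},\sqrt{t_{-j}})/\rho\in S^1$. Both coordinates of $x_j$ lie in $[0.6,0.8]$. We claim that, for large $m$ in our sequence,
\begin{equation}\label{mean}
\E\|Ax_j\|_\infty\le\rho+0.9s+C\qquad\forall|j|\le J.
\end{equation}
Put $\beta(t)=U(t)-\sqrt t$. On $[0,2\rho^2]$ we have $\beta\le s$. On $[0.3\rho^2,2\rho^2]$, the inequality $\beta(t)>0$ requires $t\in I_l$ and $t>t_l$ for some $l$.

Write a row as $(U(Y_1),U(Y_2))$, where $Y_1,Y_2$ are independent with law $\nu$. With probability $1-o(1)$, every row has $|Y_1|+|Y_2|\le\rho^2+4\log\rho$. Fix $j$. With probability $(1-1/m)^m\to e^{-1}$, no row has both $|Y_1|>t_j$ and $|Y_2|>t_{-j}$.

Assume that both events occur. For a given row, set $z=(\sqrt{|Y_1|},\sqrt{|Y_2|})$. Then $\|z\|_2\le\rho+o(1)$ and
\[
|\ip{A_i}{x_j}|\le\ip z{x_j}+x_{j,1}\beta(|Y_1|)+x_{j,2}\beta(|Y_2|).
\]
Suppose the left side exceeds $\rho+0.9s$. Each of the last two terms is at most $0.8s$, so both must be positive, and $\ip z{x_j}\ge\rho-s$. The latter implies $\|z-\rho x_j\|_2^2\le2\rho s+4\log\rho$. Consequently $|Y_1|$ and $|Y_2|$ are within $C\rho\sqrt{\rho s}=o(\rho^{7/4})$ of $t_j$ and $t_{-j}$, respectively. Positivity of $\beta$ then forces $|Y_1|>t_j$ and $|Y_2|>t_{-j}$, a contradiction.

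Thus $\PP(\|Ax_j\|_\infty\le\rho+0.9s)\ge1/4$. Since $A\mapsto\|Ax_j\|_\infty$ is $1$-Lipschitz, part (a) gives \eqref{mean}.

\paragraph{Step 4: the supremum.}
For a given row, the $2J+1$ events
\[
\{0\le Y_1-t_j-s^2\le1,\ \ 0\le Y_2-t_{-j}-s^2\le1\},\qquad|j|\le J,
\]
are disjoint, and each has probability at least $ce^{-\rho^2-2s^2}=c/(m\sqrt J)$. So with probability $1-o(1)$, one of them occurs for some row $i$ and some $j$. In that case $A_i=\rho x_j+(s,s)$, and $\|Ax_j\|_\infty\ge\rho+1.2s$. By \eqref{mean}, the deviation at $x_j$ is at least $0.3s-C$. Since $s$ is of order $\sqrt{\log\log m}$, this proves (b). \qed

\begin{thebibliography}{99}
\bibitem{AV} P. Abdalla and R. Vershynin. On the dimension-free concentration of simple tensors via matrix deviation. arXiv:2506.09333, 2025.
\bibitem{ACS} O. Al-Ghattas, J. Chen, and D. Sanz-Alonso. Sharp concentration of simple random tensors. arXiv:2502.16916, 2025.
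\bibitem{Aug} F. Augeri. A transportation approach to the mean-field approximation. arXiv:1903.08021, 2019.
\bibitem{Aus} T. Austin. The structure of low-complexity Gibbs measures on product spaces. \emph{Ann. Probab.}, 47, 2019.
\bibitem{BM} D. Bartl and S. Mendelson. On the structure of marginals in high dimensions. arXiv:2603.17291, 2026.
\bibitem{BBLM} S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart. Moment inequalities for functions of independent random variables. \emph{Ann. Probab.}, 33:514--560, 2005.
\bibitem{DFM} M. E. Dyer, Z. F\"uredi, and C. McDiarmid. Volumes spanned by random points in the hypercube. \emph{Random Structures Algorithms}, 3:91--106, 1992.
\bibitem{HT} H. Huang and K. Tikhomirov. On dimension-dependent concentration for convex Lipschitz functions in product spaces. \emph{Electron. J. Probab.}, 28, 2023.
\bibitem{JLPY} H. Jeong, X. Li, Y. Plan, and \"O. Y{\i}lmaz. Sub-Gaussian matrices on sets: optimal tail dependence and applications. arXiv:2001.10631, 2020.
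\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, pages 277--299. Springer, 2017.
\bibitem{Sch} G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Adv. Math.}, 200:125--135, 2006.
\bibitem{SW} Y.-C. Sheu and T.-C. Wang. Matrix deviation inequality for $\ell_p$-norm. arXiv:2012.14082, 2020.
\bibitem{Tal} M. Talagrand. A new isoperimetric inequality and the concentration of measure phenomenon. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1469, pages 94--124. Springer, 1991.
\bibitem{V} R. Vershynin. \emph{High-Dimensional Probability}. First edition, Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
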